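# Sharp Speed Thresholds for Constraint-Driven Highway Platooning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the platooning framework of Beaver and Malikopoulos, no vehicle may let its aerodynamic drag increase, and a platoon is guaranteed if each follower starts faster than its predecessor. We remove this ordering hypothesis for a fixed single-lane string with inactive deadlines. The drag is smooth, and the ratio of its sensitivities to gap and speed is bounded. First, we give a necessary and sufficient condition for a follower to join under their controller. If the brakes are strong enough to hold the drag constant, this condition is a speed threshold that no admissible follower control can lower. Second, we add a falling speed limit that gathers any number of vehicles, in any order of speeds, provided that the followers start above an explicit constant. This constant is optimal over the class of drag models. Third, for strong brakes, strictly safe initial states, and a gap-independent sensitivity ratio, we determine exactly when any admissible control, even a centralized one, can form a single platoon.

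## I. Introduction

Teams of autonomous agents that operate for long periods must save energy while remaining safe. Constraint-driven control meets both needs by letting each agent minimize its effort subject to task and safety constraints [2], [3]. The collective behavior is then not prescribed, so one must determine from which initial states it emerges.

Highway platooning is a basic instance of this question. Beaver and Malikopoulos [1] let each connected and automated vehicle (CAV) apply the smallest safe acceleration that does not increase its drag. Their main result [1, Theorem 2] states that a follower that starts faster than its predecessor forms a platoon with it, provided that exits and deadlines do not intervene. For a string, this requires the initial speeds to increase from front to rear. They observe that a slower follower may also join, but give no condition for it.

Several other works are related. Newell [4] described platoon formation with instantaneous speed changes by a minimum over the vehicles ahead, and our formula (7) is a bounded-braking analogue. Tallapragada and Cortés [5] used the same type of stopping-distance constraint and proved that a follower riding its boundary converges to its predecessor [5, Proposition IV.2]. That mechanism is the last phase of our Theorem 1. Liang et al. [6] coordinated the speeds of trucks to form platoons. Constraint-driven control was later applied to aerial V formations [7], and recent controllers enforce platoon safety during transients and under input limits [8], [9]. To our knowledge, the ordering condition of [1] is still the best formation guarantee under the drag constraint.

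Our approach is to analyze the phase in which a slower follower gives up speed to keep its drag constant. Under Assumptions 1 and 2 below, we obtain the following results.

- Theorems 1 and 3 decide exactly which vehicles join under the controller of [1]. If the leader reaches the minimum speed and all vehicles join, we find the formation time up to a constant independent of the number of vehicles.
- With strong brakes (Assumption 3), Theorem 2 turns this test into a critical speed that no admissible follower control can lower. It lies strictly below the predecessor's initial speed unless the predecessor never slows down.
- Theorem 4 replaces the ordering hypothesis by a lower bound on the followers' speeds, at the price of one additional constraint. The bound is sharp over the class of drag models.
- With strong brakes and a strictly safe initial state, Theorem 5 characterizes when any admissible control can form a single platoon. It is exact for two vehicles, and for any number of vehicles when the sensitivity ratio does not depend on the gap. Otherwise we obtain a necessary condition and a sufficient condition, which need not coincide.

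Section II sets up the model. Section III analyzes the controller of [1], and Section IV introduces early braking. Section V gives two examples, and Section VI concludes.

## II. Problem Formulation

We use the model of [1]. The CAVs $i=0,\dots,N-1$, with $N\ge2$, are indexed from front to rear and obey $\dot p_i=v_i$ and $\dot v_i=a_i$. Their limits are $0<v_{\min}\le v_i\le v_{\max}$ and $a_{\min}\le a_i\le a_{\max}$, where $a_{\min}<0\le a_{\max}$. The minimum following distance is $\delta$. We write $b=-a_{\min}$, $W=v_{\max}-v_{\min}$, and $c^+=\max\{c,0\}$.

**Definition 1.** In the frame moving at speed $v_{\min}$, the *position*, *speed*, *gap*, and *stopping point* of CAV $i$ are
$$x_i=p_i+i\delta-v_{\min}t,\qquad w_i=v_i-v_{\min},\qquad s_i=x_{i-1}-x_i,\qquad q_i=x_i+\frac{w_i^2}{2b}.$$
A CAV *stops* when $w_i=0$, i.e., when it reaches $v_{\min}$.

The stopping point satisfies
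$$\dot q_i=w_i(1+a_i/b)\ge0, \tag{1}$$
and the safety constraint of [1] becomes
$$g_i=-s_i+\frac{(w_i^2-w_{i-1}^2)^+}{2b}=\max\{x_i-x_{i-1},\;q_i-q_{i-1}\}\le0. \tag{2}$$
We have $g_i=-s_i$ where $w_i\le w_{i-1}$, and $g_i=q_i-q_{i-1}$ elsewhere. Together with (1), this gives the following fact.

**(S)** $g_i$ is nonincreasing on any interval where, at almost every time, $w_i\le w_{i-1}$ or $a_i=-b$.

**Assumption 1.** The drag on each follower is a $C^2$ function $f_i(w_i,s_i)$ on $[0,W]\times[0,\infty)$ with positive partial derivatives. The *sensitivity ratio* $k_i=\partial_sf_i/\partial_wf_i$ is at most a constant $K$.

The signs are those assumed in [1]. The added regularity makes the closed loop well posed, and the $f_i$ may differ between vehicles. The requirement that drag never increase reads
$$a_0\le0,\qquad a_i\le k_i(w_i,s_i)\,(w_i-w_{i-1})\quad(i\ge1). \tag{3}$$

**Assumption 2.** No CAV enters or exits, deadlines are inactive, and communication and actuation are exact. The initial state satisfies the speed limits, (2), and $s_i(0)>0$ for all $i\ge1$.

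Exits and deadlines are also excluded in [1, Theorem 2], and we give an explicit test for this after Theorem 3. The condition $s_i(0)>0$ is automatic under the ordering hypothesis of [1].

**Assumption 3 (strong brakes).** For all $i,w,s$, we have $k_i(w,s)(W-w)\le b$.

Assumption 3 says that (3) never demands more than full braking. It holds if $KW\le b$. Assumptions 1 and 2 are in force throughout, while Assumption 3 is used only where stated.

**Definition 2.** A motion is *admissible* if its speeds are Lipschitz and it satisfies the speed limits, the acceleration limits, (2), and (3). A trajectory is *braking* if its speed lies in $[0,W]$ and its acceleration lies in $[-b,0]$. CAV $i$ *joins* if $s_i(t)\to0$, and a *single platoon forms* if every follower joins. The *formation time* $T^*$ is the first time after which all gaps are zero.

Conditions on derivatives are understood almost everywhere. We use Grönwall's inequality and the scalar comparison principle: if $\dot u\le G(t,u)$ and $\dot v=G(t,v)$, with $G$ locally Lipschitz, then each of the relations $u\le v$ and $u<v$ persists once it holds.

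## III. Platoon Formation with Gradient Flow

We begin with the controller of [1].

**Problem 1.** Each follower minimizes $\frac12a_i^2$ subject to the acceleration limits, (3), and
$$w_i=0\Rightarrow a_i\ge0,\qquad w_i=W\Rightarrow a_i\le0,\qquad g_i=0\Rightarrow\dot g_i\le0,$$
where $\dot g_i$ is the right derivative.

Problem 1 is infeasible when $0=w_i<w_{i-1}$ or $k_i(w_{i-1}-w_i)>b$. As in [1], the CAV then acts as a leader and brakes fully, down to $v_{\min}$ at most, until feasibility returns. Behind a braking predecessor we have $0\le\dot q_{i-1}\le w_{i-1}$, so the resulting law is
$$a_i=\begin{cases}-\min\{b,\;k_i\,(w_{i-1}-w_i)\}&\text{if }0<w_i<w_{i-1},\\ -b+b\,\dot q_{i-1}/w_i&\text{if }w_i>0,\ w_i\ge w_{i-1},\ q_i=q_{i-1},\\ 0&\text{otherwise.}\end{cases} \tag{4}$$

Fix a follower $i$ and a braking predecessor. Denote the predecessor's position by $X$, its speed by $V$, and its limiting speed by $\omega$. Omitting the safety constraint and the lower speed limit from (4) gives the *free system*
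$$\dot y=z,\qquad \dot z=-\min\big\{b,\;k_i\big(z^+,(X-y)^+\big)(V-z)^+\big\}, \tag{5}$$
with $y(0)=x_i(0)$ and $z(0)=w_i(0)$. It has a unique global solution, and $z$ is nonincreasing. Let
$$U=\lim_{t\to\infty}z(t)\in[-\infty,W],\qquad \tau=\inf\{t\ge0:z(t)\ge V(t)\}.$$
Since $V$ is nonincreasing, $z\equiv U$ after $\tau$. Consequently,
$$U>\omega\iff z(t)>V(t)\text{ for some }t. \tag{6}$$

**Theorem 1.** Behind a braking predecessor, (4) has a unique solution satisfying the speed limits and (2). This solution is braking, and CAV $i$ joins if and only if $U>\omega$. In that case:

1. $\tau<\infty$, and for $t\ge\tau$ we have $w_i\ge V$ and
$$q_i(t)=\min\{q_i(\tau)+U(t-\tau),\;q_{i-1}(t)\}. \tag{7}$$
2. There is a finite $\lambda\ge\tau$ such that $w_i=z$ on $[0,\lambda]$. For $t\ge\lambda$ we have $q_i=q_{i-1}$ and $s_i(t)\le s_i(\lambda)e^{-b(t-\lambda)/U}$.
3. $s_i(t)=0$ implies $w_i(t)=V(t)=0$. The gap closes in finite time if and only if the predecessor stops in finite time.

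*Proof.* We first order the phases of any solution. The difference $d=w_i-V$ satisfies $\dot d\ge Kd$ wherever $d<0$, so $d\ge0$ persists once it holds. From then on, $h=q_{i-1}-q_i\ge0$ satisfies $\dot h\le V-w_i\le0$ wherever $h>0$, so $h=0$ also persists. A solution therefore passes through at most three phases, in this order: $d<0$; then $d\ge0$ and $h>0$; then $d\ge0$ and $h=0$. In the first two phases, (4) forces $w_i=z^+$.

Suppose $U\le\omega$. Then $z^+\le V$ at all times by (6), so the gap is nondecreasing and $g_i=-s_i<0$. The third phase never begins, $w_i=z^+$ is the unique solution, and CAV $i$ does not join.

Suppose $U>\omega$. Then $z>0$ and $\tau<\infty$, and (2) holds on $[0,\tau]$ by (S). In the second phase $\dot h\le V-U$, which tends to $\omega-U<0$. Hence $h$ reaches zero at a finite time $\lambda$. The third phase is governed by
$$\dot x_i=\sqrt{2b\,(q_{i-1}(t)-x_i)^+}.$$
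The right side is continuous and nonincreasing in $x_i$, so forward solutions exist, are unique, and preserve order. The predecessor's position $X$ solves the same equation. Hence $x_i\le X\le q_{i-1}$, which gives $w_i\ge V$ and $q_i=q_{i-1}$. Where $w_i>0$, differentiation gives the second line of (4), whose value lies in $[-b,0]$. Since $w_i$ is continuous, the trajectory is braking and solves (4). Formula (7) follows because $\dot q_{i-1}\le V\le U$ after $\tau$.

For $t\ge\lambda$ we have $2bs_i=w_i^2-V^2$. Thus, while $w_i>0$,
$$\dot s_i=-\frac{2b\,s_i}{w_i+V}\le-\frac bUs_i, \tag{8}$$
and $s_i=0$ once $w_i=0$. This proves 2), and CAV $i$ joins.

For 3), note first that $s_i(\lambda)>0$. Otherwise $V(\lambda)=U$, so $V\equiv U$ on $[\tau,\lambda]$ and $s_i(\lambda)=s_i(\tau)\ge s_i(0)>0$, a contradiction. The gap is nondecreasing before $\tau$ and nonincreasing afterwards, so it is positive on $[0,\lambda]$. If $t>\lambda$ and $V(t)>0$, the equality in (8) gives $\dot s_i\ge-bs_i/V(t)$ on $[\lambda,t]$, so $s_i(t)>0$. Thus $s_i(t)=0$ forces $V(t)=0$, and then $w_i(t)=0$. Conversely, if the predecessor stops, then $q_i=q_{i-1}$ is eventually constant. By (1), CAV $i$ then brakes fully and stops at the same position $x$. ∎

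The hypothesis of [1, Theorem 2] is the case $t=0$ of (6). Part 3) shows that its conclusion must be read asymptotically unless the predecessor reaches $v_{\min}$. Since each follower is itself braking, Theorem 1 applies successively to the whole string.

Next, we estimate $U$. For $\kappa>0$, define the discounted average of the future speed,
$$A_\kappa V(t)=\kappa\int_0^\infty e^{-\kappa r}V(t+r)\,dr.$$
Since $0\le V(t)-V(t+r)\le br$, the function $\rho=A_\kappa V$ satisfies
$$\omega\le\rho\le V,\qquad \dot\rho=-\kappa(V-\rho)\ge-b. \tag{9}$$

**Lemma 1.**

1. Let $\bar V\ge V$ be the speed of a braking trajectory, and suppose $z(0)\ge A_K\bar V(0)$. Then $z-A_K\bar V$ is nonnegative and nondecreasing, and $k_i(V-z)^+\le b$ at all times.
2. If $k_i\ge\kappa$ everywhere and $z(0)\le A_\kappa V(0)$, then $U\le\omega$.

*Proof.* For 1), let $\rho=A_K\bar V$ and $e=z-\rho$. Then
$$\dot e\ge K(\bar V-\rho)^+-K(\bar V-z)^+.$$
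The right side is at least $-K|e|$, and it is nonnegative when $e\ge0$. Hence $e$ stays nonnegative and is nondecreasing. By (9), $k_i(V-z)^+\le K(\bar V-\rho)\le b$.

For 2), we have $\dot z\le-\min\{b,\kappa(V-z)^+\}$, and $A_\kappa V$ satisfies the corresponding equation by (9). Thus $z\le A_\kappa V\le V$, and (6) applies. ∎

With strong brakes, a failure of (4) cannot be repaired by another control, by a lower initial speed, or by a predecessor that stays farther ahead.

**Lemma 2.** Let Assumption 3 hold, and suppose $U\le\omega$. Let $\tilde X$ and $\tilde x$ be predecessor and follower trajectories with Lipschitz speeds $\tilde V,\tilde w\in[0,W]$ and gap $\tilde s=\tilde X-\tilde x\ge0$. Suppose that the follower satisfies (3) and that
$$\tilde X\ge X,\qquad\tilde X(0)=X(0),\qquad\tilde x(0)=y(0),\qquad\tilde w(0)\le z(0).$$
Then $\tilde s(t)\ge\tilde s(0)$ for all $t$.

*Proof.* Let $s=X-y$, and let $t_1\le\infty$ be the first zero of $z$. By (6), $z\le V$, so $s$ is nondecreasing. Up to $t_1$, Assumption 3 gives $\dot z=-k_i(z,s)\,\dot s$, so $f_i(z,s)$ is constant. By (3), $f_i(\tilde w,\tilde s)$ is nonincreasing. Hence $f_i(\tilde w,\tilde s)\le f_i(z,s)$ up to $t_1$.

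Put $e=\tilde x-y$, so that $s-\tilde s\le e$. Whenever $\tilde w>z$, the drag inequality forces $\tilde s<s$. On a bounded time interval, Assumption 1 then provides $c_1,c_2>0$ with
$$c_1(\tilde w-z)\le f_i(\tilde w,\tilde s)-f_i(z,\tilde s)\le f_i(z,s)-f_i(z,\tilde s)\le c_2e.$$
Thus $\dot e=\tilde w-z\le(c_2/c_1)e^+$. Since $e(0)=0$, we get $e\le0$. Therefore $\tilde w\le z$ and $\tilde s\ge s\ge\tilde s(0)$ up to $t_1$.

If $t_1<\infty$, then $\tilde w(t_1)=0$. By (3), $\dot{\tilde w}\le K\tilde w$, so $\tilde w$ remains zero and the gap cannot decrease after $t_1$. ∎

**Theorem 2.** Let Assumption 3 hold. Fix a braking predecessor $X$ and the initial position of CAV $i$. There is a *critical speed* $\theta_i[X]\in[\omega,V(0)]$ such that the following are equivalent:

1. $w_i(0)>\theta_i[X]$.
2. CAV $i$ joins under (4).
3. CAV $i$ joins under some admissible control.

Moreover, $\theta_i[X]\le A_KV(0)$, which is less than $V(0)$ unless $V$ is constant. If $k_i\ge\kappa>0$, then $\theta_i[X]\ge A_\kappa V(0)$. Finally, $\theta_i[X]\le\theta_i[\tilde X]$ for every braking $\tilde X\ge X$ with $\tilde X(0)=X(0)$.

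*Proof.* A solution of (4) that joins is admissible. Indeed, its speed before $\tau$ is at least $U>0$, and Assumption 3 excludes the other cause of infeasibility. Hence 2) implies 3). By Lemma 2 and Theorem 1, 3) implies 2).

Let $\Phi$ be the set of $z(0)\in[0,W]$ for which $U\le\omega$. It contains $[0,\omega]$. By (6) and continuous dependence, it is closed and contained in $[0,V(0)]$.

If $c\in\Phi$ and $0\le c'<c$, then $c'$ is a safe initial speed because $c'\le V(0)$. If the solution of (4) from $c'$ joined, it would be admissible and would contradict Lemma 2. Thus $c'\in\Phi$. It follows that $\Phi$ is an interval $[0,\theta_i[X]]$, and 1) is equivalent to 2).

The two bounds follow from Lemma 1, with $\bar V=V$ in its first part. For the last claim, the initial speed $\theta_i[X]\le V(0)\le\tilde V(0)$ is safe behind $\tilde X$. By Lemma 2, the solution of (4) from this speed does not join $\tilde X$. ∎

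In particular, if $k_i\equiv K$, then
$$\theta_i[X]=K\int_0^\infty e^{-Kt}V(t)\,dt. \tag{10}$$
The predecessor's initial speed in [1, Theorem 2] is replaced by a discounted average of its future speed.

We now turn to the whole string, and write $\tau_i,U_i$ for the quantities of follower $i$.

**Theorem 3.** Suppose that the leader is braking and stops in finite time at position $Q$, and that all followers use (4). A single platoon forms if and only if $U_i>0$ for all $i\ge1$. This holds, in any order of initial speeds, whenever
$$f_i\big(w_i(0),s_i(0)\big)>f_i\big(0,\,Q-x_i(0)\big)\quad\text{for all }i\ge1. \tag{11}$$
When the platoon forms, $\sigma\le T^*\le\sigma+W/b$, where
$$\sigma=\max\Big\{\sigma_0,\ \max_{i\ge1}\Big(\tau_i+\frac{Q-q_i(\tau_i)}{U_i}\Big)\Big\}$$
and $\sigma_0$ is the first time at which $q_0=Q$.

*Proof.* Suppose CAV $i-1$ stops at $Q$ in finite time. Then $\omega=0$, so by Theorem 1 CAV $i$ joins exactly when $U_i>0$, and in that case it also stops at $Q$ in finite time. Induction proves the first claim.

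If $U_i\le0$ in this induction step, then $z\le V$, so $z$ has a first zero. Until then $\dot z\ge-k_i(V-z)$, so $f_i(z,X-y)$ is nondecreasing, while $X-y\le Q-x_i(0)$. At that zero we obtain a contradiction to (11).

Let $\sigma_i$ be the first time at which $q_i=Q$. Before $\tau_i$ we have $q_i<q_{i-1}\le Q$, so (7) gives
$$\sigma_i=\max\{\sigma_{i-1},\ \tau_i+(Q-q_i(\tau_i))/U_i\}.$$
Thus $\sigma$ is the first time at which all stopping points equal $Q$. By (1), all CAVs then brake fully and stop at $Q$ within time $W/b$. Conversely, if all gaps vanish, then all CAVs have stopped by Theorem 1, and all stopping points equal $Q$. ∎

The hypothesis on exits and deadlines can now be checked. In [1], CAV $i$ exits at position $S_i$ and must satisfy
$$D_i=S_i-p_i-(t_i^f-t)v_i\le0.$$
Along a braking trajectory, $\dot D_i=-(t_i^f-t)a_i\ge0$ for $t\le t_i^f$. Suppose all CAVs have stopped at $Q$ by time $\bar T$. Evaluating $p_i$ and $D_i$ at $\bar T$ shows that no exit is reached and no deadline is active on $[0,\bar T]$ exactly when
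$$v_{\min}\bar T<S_i-Q+i\delta<v_{\min}t_i^f\quad\text{for all }i.$$
The same test applies to the controllers of the next section.

## IV. Platoon Formation with Early Braking

Theorem 2 shows that (4) is the best choice for one follower. It need not be best for the string, because a CAV that cruises for a long time forces a slower CAV behind it to keep shedding speed. We remedy this with one additional constraint. For $\varepsilon\in[0,W)$, let
$$\bar w(t)=\max\{W-bt,\ \varepsilon\},\qquad m(\varepsilon)=A_K\bar w(0)=W-\frac bK\Big(1-e^{-K(W-\varepsilon)/b}\Big).$$

**Problem 2.** The leader brakes fully until it stops. Each follower solves Problem 1 with the additional constraint $w_i=\bar w\Rightarrow a_i\le\dot{\bar w}$.

Beyond the information used in Problem 1, the CAVs need only share $\varepsilon$ and a starting time. The next result does not require Assumption 3.

**Theorem 4.** Let $\varepsilon\in(0,W)$, and suppose $w_i(0)\ge m(\varepsilon)$ for every follower. Then Problem 2 generates an admissible motion that forms a single platoon, with
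$$T^*\le\frac Wb+\frac{q_0(0)-q_{N-1}(0)}{\varepsilon}.$$
In particular, a single platoon can be formed whenever all follower speeds exceed $m(0)$. This constant is optimal: if $k_1\equiv K$, $w_0(0)=W$, and $w_1(0)\le m(0)$, then no admissible motion forms a single platoon.

*Proof.* Let $Q=q_0(0)$ and $t_\varepsilon=(W-\varepsilon)/b$. We show by induction that CAV $i$ is admissible and braking, that $w_i\le\bar w$, and that
$$Q\ge q_i(t)\ge\min\{Q,\ q_i(0)+\varepsilon(t-t_\varepsilon)\}\quad\text{for }t\ge t_\varepsilon. \tag{12}$$
By (1), this implies that CAV $i$ stops at $Q$ in finite time. The claims hold for the leader, since $q_0\equiv Q$.

Follower $i$ obeys (4) until it first touches $\bar w$. Lemma 1 with $\bar V=\bar w$ gives $z\ge A_K\bar w\ge\varepsilon$ and $k_i(V-z)^+\le b$. Hence Problem 1 remains feasible and $U\ge\varepsilon>0=\omega$. There are two cases.

First, suppose $w_i<\bar w$ on $[0,t_\varepsilon]$. Then $w_i(t_\varepsilon)<\varepsilon\le z(t_\varepsilon)$, so $\lambda<t_\varepsilon$ in Theorem 1. The new constraint is never active, and $q_i=q_{i-1}$ for $t\ge t_\varepsilon$.

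Second, suppose CAV $i$ touches $\bar w$ by time $t_\varepsilon$. It then brakes fully along $\bar w$ until $t_\varepsilon$. This satisfies (2) by (S), and it satisfies (3) because $w_i=\bar w\ge w_{i-1}$. After $t_\varepsilon$ the new constraint is redundant, and $w_i(t_\varepsilon)=\varepsilon\ge w_{i-1}(t_\varepsilon)$. The derivation of (7) did not use positivity of the initial gap, so we may restart it at $t_\varepsilon$. It gives
$$q_i(t)=\min\{q_i(t_\varepsilon)+\varepsilon(t-t_\varepsilon),\ q_{i-1}(t)\}.$$

In both cases, (12) follows from the induction hypothesis, $q_i(t_\varepsilon)\ge q_i(0)$, and $q_{i-1}(0)\ge q_i(0)$. At time $t_\varepsilon+(Q-q_{N-1}(0))/\varepsilon$, all stopping points equal $Q$ and all speeds are at most $\varepsilon$. Every CAV stops at $Q$ within a further $\varepsilon/b$, which proves the bound. The claim about $m(0)$ follows from the continuity of $m$.

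For optimality, let $r(t)=(W-bt)^+$. Any admissible motion has $w_0\ge r$, so $\dot w_1\le K(w_1-r)$. Since $w_1(0)\le A_Kr(0)$, comparison with (9) gives $w_1\le A_Kr\le r\le w_0$. The first gap never decreases. ∎

The constant $m(0)\le KW^2/(2b)$ does not depend on $N$, on the gaps, or on the order of the speeds.

Finally, we ask whether a single platoon can be formed from a given initial state. To this end, we let each CAV brake for as long as it can without losing its predecessor.

**Definition 3.** Let Assumption 3 hold, and put $T=W/b$. The *critical trajectories* $R_i$ start at $x_i(0)$ and have speeds $r_i$ defined recursively, beginning with $r_0=(w_0(0)-bt)^+$. Suppose that $R_{i-1}$ is defined and that
$$w_i(0)>\theta_i[R_{i-1}]. \tag{13}$$
For $\ell\in[0,w_i(0)/b]$, let $z^\ell$ be the speed obtained by braking fully on $[0,\ell]$ and then following (5) behind $R_{i-1}$. Let $\ell_i$ be the first zero of $\ell\mapsto z^\ell(T)$, and set $r_i=z^{\ell_i}$. The initial state is *supercritical* if (13) holds successively for $i=1,\dots,N-1$.

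To see that this is well defined, suppose that $R_{i-1}$ is braking and $r_{i-1}(T)=0$. The map $\ell\mapsto z^\ell(T)$ is continuous. It is positive at $0$ by (13), and it is nonpositive at $w_i(0)/b$. Thus $\ell_i>0$ exists. Since $r_i$ is nonincreasing and vanishes from $T$ on, $R_i$ is braking. Furthermore,
$$r_i\le r_{i-1}\quad\text{on }[\ell_i,\infty), \tag{14}$$
because otherwise $r_i$ would remain at a positive constant.

**Theorem 5.** Let Assumption 3 hold, and suppose $g_i(0)<0$ for all $i\ge1$.

1. If the initial state is supercritical, then an admissible motion forms a single platoon in finite time. In this motion the leader brakes fully, and each follower brakes fully for a suitable time and then solves Problem 1.
2. Suppose that $k_1,\dots,k_{N-2}$ do not depend on the gap, which is no restriction if $N=2$. If the initial state is not supercritical, then no admissible motion forms a single platoon, even asymptotically.

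*Proof.* For 1), we prove the following statement by induction on $i$. For every $\eta>0$, the braking times can be chosen so that CAVs $0,\dots,i$ are admissible and braking, stop at $q_0(0)$ in finite time, and satisfy $|w_i-r_i|\le\eta$ on $[0,T]$. For $i=0$, take $w_0=r_0$.

By (14) and (S), the pair $(R_{i-1},R_i)$ satisfies $g_i\le g_i(0)<0$. Choose $\ell<\ell_i$ so close to $\ell_i$ that, on $[0,T]$, we have $|z^\ell-r_i|\le\eta/2$ and $g_i\le g_i(0)/2$ behind $R_{i-1}$. By the definition of $\ell_i$, we have $z^\ell(T)>0=r_{i-1}(T)$.

Keep $\ell$ fixed, and replace $R_{i-1}$ by the actual predecessor. By induction, its speed can be made arbitrarily close to $r_{i-1}$ on $[0,T]$. By continuous dependence in (5), we can thus ensure that the resulting speed $w_i$ satisfies
$$|w_i-r_i|\le\eta\ \text{ and }\ g_i<0\ \text{ on }[0,T],\qquad w_i(T)>w_{i-1}(T).$$
Since $w_i>0$ and $g_i<0$, the laws (4) and (5) agree on $[\ell,T]$. Assumption 3 gives (3) on all of $[0,T]$, including the initial braking. Theorem 1, restarted at $T$, shows that CAV $i$ stays at least as fast as its predecessor, so (3) continues to hold. It also shows that CAV $i$ joins in finite time.

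For 2), take an admissible motion that forms a single platoon. We show that (13) holds for every $i$, and that $w_i\ge r_i$ for $i\le N-2$. The speed and acceleration limits give $w_0\ge r_0$.

Suppose $w_{i-1}\ge r_{i-1}$. Then $x_{i-1}\ge R_{i-1}$. Since CAV $i$ joins, Lemma 2 implies (13), so $R_i$ is defined. Now let $i\le N-2$. On $[0,\ell_i]$, the bound $a_i\ge-b$ gives $w_i\ge r_i$. On $[\ell_i,T]$, Assumption 3, (14), and (3) give
$$\dot r_i=k_i(r_i)(r_i-r_{i-1}),\qquad\dot w_i\le k_i(w_i)(w_i-r_{i-1}).$$
If $w_i<r_i$ at some time in this interval, comparison yields $w_i(T)<r_i(T)=0$, which is impossible. Since $r_i=0$ after $T$, we have $w_i\ge r_i$ at all times. ∎

Part 2) covers, for example, drag proportional to $v^2e^{\mu s}$ with $\mu>0$, provided that Assumption 3 holds. In this class, one initial braking interval per vehicle forms a platoon from every strictly safe state from which a centralized controller could. For general drag models we obtain two-sided conditions.

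**Corollary 1.** Let Assumption 3 hold, and suppose $g_i(0)<0$ for all $i\ge1$. Let $Z_i(M)$ be the critical speed of CAV $i$ behind the trajectory that starts at $x_{i-1}(0)$ with speed $(M-bt)^+$. For some admissible motion to form a single platoon,

- it is necessary that $w_i(0)>Z_i\big(w_{i-1}(0)\big)$ for all $i\ge1$;
- it is sufficient that $w_i(0)>Z_i\big(\max_{j<i}w_j(0)\big)$ for all $i\ge1$.

*Proof.* Every admissible motion has $w_{i-1}\ge(w_{i-1}(0)-bt)^+$, so Lemma 2 gives necessity. By (14) and induction, $r_{i-1}\le(\max_{j<i}w_j(0)-bt)^+$ whenever $R_{i-1}$ is defined. The monotonicity in Theorem 2 then gives (13) at each step, and Theorem 5 gives sufficiency. ∎

## V. Numerical Examples

The following values are evaluations of the formulas above. We use SI units, with $v_{\min}=20$, $v_{\max}=30$, and $b=5$.

First, let the drag be proportional to $v^2(1-0.4e^{-s/50})$. Then $K=0.2$ is a valid bound. If the leader stops in finite time, (11) shows that the unmodified controller forms a single platoon whenever all followers start at $25.9$ m/s or more. Since $m(3)<3.9$, Problem 2 with $\varepsilon=3$ does so from $23.9$ m/s, within $2+L/3$ seconds, where $L=q_0(0)-q_{N-1}(0)$. As $\varepsilon\to0$, the required speed falls to about $21.76$ m/s. These guarantees hold for every $N$. In comparison, independent speeds drawn from a common continuous distribution satisfy the ordering hypothesis of [1] with probability $1/N!$.

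Second, take three CAVs with $k_i\equiv0.2$, as for drag proportional to $(v+0.2s)^2$ on the permitted speed range. Let $v_0(0)=20$, $v_1(0)=30$, $s_1(0)=110$, and $s_2(0)>0$. Under (4), CAV 1 cruises for 10 s and then brakes for 2 s. By (10), the critical speed of CAV 2 is $10-25(e^{-2}-e^{-2.4})$. In Definition 3 we have instead $r_1=(10-5t)^+$, which gives $10-25(1-e^{-0.4})$. The table lists the resulting conditions for a single platoon, rounded to two decimals.

| Result | Condition on $v_2(0)$ | Status |
|---|---|---|
| [1, Theorem 2] | $>30$, excluded by the speed limit | sufficient |
| Theorem 2 | $>28.88$ | exact for Problem 1 |
| Theorem 5 | $>21.76$ | exact over all admissible controls |

## VI. Conclusion

For a fixed string with inactive deadlines, we replaced the ordering condition of [1] by a necessary and sufficient test. With strong brakes, this test is a critical speed that no admissible follower control can lower. A falling speed limit forms a single platoon whenever the followers start above an explicit constant, which is sharp over the class of drag models. With strong brakes and gap-independent sensitivity ratios, early braking succeeds from every strictly safe state from which any admissible control does. Closing the gap in Corollary 1 for three or more vehicles with gap-dependent ratios remains open, as does the treatment of vehicles that enter or exit during formation.
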